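# When Weight Decay Cannot Replace Finite Width: Scaling Laws for Two-Layer ReLU Networks on Power-Law Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws are used to decide how large a model should be. For random features, and according to recent predictions for quadratic networks on isotropic data, excess width does no harm once the regularization is tuned. We prove that this can fail by a power of the sample size when features are learned from power-law data.

We study the global minimizers of the square loss with weight decay for a bias-free two-layer ReLU network. The inputs are Gaussian with a summable power-law spectrum. The labels are noisy, and the target is a power-law sum of orthogonal ReLU features with infinite weight norm. For $n$ samples and polynomial widths $p\le n$, we obtain the error exponent as a function of width and weight decay. The lower bounds hold for the test error. The matching upper bounds hold with clipped outputs, and without clipping in an explicit range.

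At the best weight decay, the law falls as a power of $p$, then rises as a power of $p$, and ends on a plateau. Its minimum is the minimax rate. Networks of width $n$ are polynomially worse than narrow ones for every weight decay. If the input spectrum decays fast enough, pruning them does not recover the minimax rate either.

## 1 Introduction

Empirical scaling laws describe how the error of a network falls with its size and with the amount of data (Kaplan et al., 2020; Hoffmann et al., 2022). The theory of fixed features suggests that size can be increased safely: in several linear and random feature models, the optimally regularized error is monotone in the model size (Nakkiran et al., 2021; Simon et al., 2024).

Girardin et al. (2026) took this question to feature learning. For quadratic networks with isotropic inputs, they predicted a phase diagram in width, sample size and weight decay. They asked whether one of three regularizers is intrinsically better than the others: weight decay, limited width, or pruning. In their model, each of the three reaches the Bayes-optimal rate. Their derivation is heuristic, and they leave open what carries over to realistic networks and data.

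Here we give a rigorous phase diagram for ReLU networks with both layers trained, on inputs with the power-law covariance that is standard in the theory of kernel rates (Caponnetto and De Vito, 2007). In this setting the three regularizers are not equivalent. Width must be limited even when weight decay is tuned.

**Model Setting.** Let $z=(z_j)_{j\ge1}$ have independent standard Gaussian entries. The learner sees
$$x=(j^{-a/2}z_j)_{j\ge1}\in\ell^2,\qquad a>1 .$$
With $\sigma(s)=\max(s,0)$, the $n$ independent samples have labels
$$y_\mu=f_\star(x_\mu)+\sqrt\Delta\,\xi_\mu,\qquad f_\star(x)=\sum_{i\ge1}(-1)^i\,i^{-\gamma}\,\sigma(\langle v_i,z\rangle).$$
The noise $\xi_\mu$ is standard Gaussian, independent of the inputs, and $\Delta>0$. The $v_i$ are arbitrary orthonormal vectors, with $v_i$ supported on the coordinates in $[i^\theta,2^{\theta+2}i^\theta]$ for a fixed $\theta\ge1$. Weak features thus lie in unknown directions of low variance. The alternating signs only keep the mean finite.

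We assume throughout that
$$\kappa:=2\gamma-1>0,\qquad \omega:=1+a\theta/2-\gamma>0 .$$
The first $K$ features leave an error of order $K^{-\kappa}$ and have weight norm of order $K^\omega$. The condition $\omega>0$ says that better approximations need larger weights. It holds for all $\gamma\le3/2$.

The network is $f(x)=\sum_{j\le p}\alpha_j\sigma(\langle w_j,x\rangle)$, and $\hat f$ is any global minimizer of
$$\frac1n\sum_{\mu\le n}(y_\mu-f(x_\mu))^2+\frac\lambda2\sum_{j\le p}(\alpha_j^2+|w_j|^2).\tag{1}$$
Minimizers exist, since the $w_j$ can be restricted to the span of the inputs. By homogeneity, the penalty can be replaced by $\lambda B(f)$, where $B(f)=\sum_j|\alpha_j||w_j|$. We consider
$$p=n^{\rho+o(1)}\le n,\qquad \lambda=n^{-\ell+o(1)},\qquad 0<\rho\le1,\quad 0<\ell\le\infty .$$
Width $n$ is effectively infinite. Linearly dependent neurons can be eliminated without increasing $B$, so a minimizer at $p=n$ is also a minimizer at every larger width.

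We measure the excess test error and its truncated version,
$$\mathcal E(f)=\mathbb E(f-f_\star)^2,\qquad \bar{\mathcal E}(f)=\mathbb E\min\{1,(f-f_\star)^2\}\le\mathcal E(f).$$
Up to logarithmic factors and a negligible additive term, $\bar{\mathcal E}$ is the test error after clipping the output at $\pm\log n$. When no argument is shown, the argument is $\hat f$.

**Summary of main results.**

- Result 1 gives the error exponent as a function of width and weight decay. It is exact for $\bar{\mathcal E}$ before the interpolation threshold, off the line $\ell=1/2$. It is a lower bound for $\mathcal E$, and is exact for $\mathcal E$ in an explicit region.
- Result 2 optimizes the weight decay at each width. The optimized law increases as a power of $p$ over a polynomial range of widths. It is exact for $\mathcal E$ if $\kappa\ge(a-1)\theta$. Otherwise part of the upper bound uses clipping.
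- Results 3 and 4 show that the best width gives the minimax rate, and that pruned wide networks miss this rate when $(a-1)\theta>2\kappa$.

For example, take $a=2$ and $\gamma=\theta=1$. The test error at the best weight decay, with no clipping, is
$$\mathcal E=n^{o(1)}\times\begin{cases}p^{-1}&p\le n^{1/3},\\ (p/n^2)^{1/5}&n^{1/3}\le p\le n^{3/4},\\ n^{-1/4}&n^{3/4}\le p\le n.\end{cases}$$

**Further related works.** Erba et al. (2025) obtained sharp asymptotics for quadratic networks at full width. Defilippis et al. (2026) derived scaling laws from them, and Martin et al. (2026) studied gradient flow at limited width. Power-law sums of features were analyzed through training dynamics by Ren et al. (2025) and Ben Arous et al. (2025), and in the Bayesian setting by Nguyen and Barbier (2026). These works use isotropic inputs. For power-law inputs, Bordelon et al. (2025) and Dong et al. (2026) study feature learning in solvable models that are linear in the input.

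Drawbacks of large width have been found in other settings. Pleiss and Cunningham (2021) give Bayesian arguments and experiments. Ardeshir et al. (2023) prove that minimum-norm interpolating networks are statistically suboptimal for parities. Yu (2025) obtains a non-monotone error under a prescribed width-dependent regularization. We know of no earlier determination of the width exponent for minimizers of (1) at the best weight decay. Borrowed proof ideas are credited where they are used.

**Notations.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. We write $X\lesssim Y$ if $X\le(\log n)^CY$ w.o.p. We write $X\preceq Y$ if, for every $\varepsilon>0$, $X\le n^\varepsilon Y$ w.o.p., and $X\asymp Y$ if $X\preceq Y\preceq X$. Constants $c,C>0$ never depend on $n$ or on the $v_i$. Statements about $\hat f$ hold for all minimizers at once. Finally, $\|h\|^2=\mathbb Eh^2$, $\|h\|_n^2=\frac1n\sum_\mu h(x_\mu)^2$ and $\langle\xi,h\rangle_n=\frac1n\sum_\mu\xi_\mu h(x_\mu)$.

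## 2 Scaling laws in width and weight decay

All Results are proved in the appendices.

**Result 1 (Scaling law at fixed weight decay).** *Define*
$$b=p^{-\kappa}+\lambda^{\kappa/(\kappa+\omega)},\qquad V=\begin{cases}0&\ell<1/2,\\ \min\Big\{1,\ \dfrac pn\,(n\lambda^2)^{-1/(a-1)}\Big\}&\ell>1/2,\end{cases}\qquad R=b+V .$$
*If $\ell\ne1/2$, then:*

1. *$\bar{\mathcal E}\preceq R\preceq\mathcal E$;*
2. *$\bar{\mathcal E}\asymp R$ if $V\le n^{-c}$ for some $c>0$;*
3. *$\mathcal E\asymp R$ if $R\preceq n\lambda^2$, and in particular whenever $\ell<1/2$.*

*If $\ell=1/2$, then $\mathcal E\succeq b$.*

The following informal calculation explains the exponents. A neuron that reads the first $m$ coordinates can lower the training loss by $m/n$ by fitting noise. It needs amplitude $\sqrt{m/n}$, and hence weight norm $m^{a/2}\sqrt{m/n}$. This is profitable when $\lambda$ is below
$$\lambda_m:=m^{(1-a)/2}/\sqrt n .\tag{2}$$
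For $\lambda\ll n^{-1/2}$, every spare neuron therefore fits noise in the $m$ directions given by $\lambda_m=\lambda$, and $V=pm/n$. The $i$-th target feature is worth learning only when $\lambda<i^{-(\kappa+\omega)}$. So there are detectable features that weight decay cannot admit without also admitting noise.

There are four phases. Arrows show the dependence of the error on the width.

- **Low width ($\searrow$).** The term $p^{-\kappa}$ dominates. There are too few neurons for the features.
- **Weight-decay plateau ($\to$).** The term $\lambda^{\kappa/(\kappa+\omega)}$ dominates. The remaining features cost too much norm.
- **Overfitting before interpolation ($\nearrow$).** The term $V$ dominates, and $\bar{\mathcal E}$ grows linearly in $p$.
- **Interpolation.** When $\lambda$ is polynomially below $\lambda_{n/p}$, the training error vanishes (Lemma 6), while $\mathcal E\succeq1$. The power-law second descent predicted for isotropic quadratic networks has no counterpart here.

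The main difficulty is the bound $\mathcal E\succeq V$. Neurons can nearly cancel one another, so a network might fit noise with spikes that fresh inputs rarely meet. Appendix C excludes this for minimizers, using a dimension-free limit on cancellation between ReLU neurons.

## 3 Rates under the three regularization schemes

**Optimal weight decay at a given width.** Set
$$\rho_\star=\frac1{2\gamma+\theta},\qquad \rho_\infty=\frac{1+a\theta}{2\gamma+a\theta},\qquad k(\rho)=\begin{cases}\rho&\rho\le\rho_\star,\\[2pt] \dfrac{a-(a-1)\rho}{1+a(\kappa+\theta)}&\rho_\star\le\rho\le\rho_\infty,\\[8pt] \dfrac1{2\gamma+a\theta}&\rho_\infty\le\rho\le1.\end{cases}$$
The function $k$ is continuous, and $0<\rho_\star<\rho_\infty<1$.

**Result 2 (Inverse scaling in width).**

1. *For every sequence $\lambda>0$, we have $\mathcal E\succeq n^{-\kappa k(\rho)}$.*
2. *Let $0<k\le k(\rho)$ and $\lambda=n^{-(\kappa+\omega)k}e^{\sqrt{\log n}}$. Then $\bar{\mathcal E}\preceq n^{-\kappa k}$. If $k\le1/(1+a\theta)$, then also $\mathcal E\preceq n^{-\kappa k}$.*

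*In particular, if $\kappa\ge(a-1)\theta$, the optimally tuned test error is $n^{-\kappa k(\rho)+o(1)}$ for every $\rho\in(0,1]$.*

Part 1 holds with overwhelming probability. It therefore also covers any data-dependent choice of $\lambda$ from a deterministic grid of polynomial size.

The separation between narrow and wide networks needs no clipping, for any admissible $a,\gamma,\theta$. Result 2 gives
$$\mathcal E_{\,p=n^{\rho_\star}}\preceq n^{-\kappa/\max\{2\gamma+\theta,\ 1+a\theta\}}\ \text{ for some }\lambda,\qquad \mathcal E_{\,p=n}\succeq n^{-\kappa/(2\gamma+a\theta)}\ \text{ for every }\lambda .$$
The first rate is always faster by a power of $n$.

**Optimal width.** The function $k$ has its only maximum at $\rho_\star$. No estimator has a better exponent.

**Result 3 (Minimax rate).** *For every estimator and all large $n$, there are admissible $(v_i)$ for which its error satisfies $\bar{\mathcal E}\ge c\,n^{-\kappa\rho_\star}$ with probability at least $1/2$.*

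By Result 2, width $n^{\rho_\star}$ attains this exponent for $\bar{\mathcal E}$, and also for $\mathcal E$ if $\kappa\ge(a-1)\theta$. By Result 1, the only pair that can give $\mathcal E\preceq n^{-\kappa\rho_\star}$ is $(\rho,\ell)=(\rho_\star,(\kappa+\omega)\rho_\star)$. Width and weight decay must be tuned together.

**Post-training pruning.** Deleting neurons, shrinking them, and projecting their weights onto a subspace never increase $B$. The next statement covers all such rules, including those that know the target.

**Result 4 (Limit of pruning).** *Let $\hat f$ minimize (1) at any width $p\ge n$ and any $\lambda>0$. Every network $f$ with $B(f)\le B(\hat f)$ satisfies $\bar{\mathcal E}(f)\succeq n^{-\kappa/(2\omega)}$. This is polynomially above the minimax rate if $(a-1)\theta>2\kappa$.*

The reason is that a wide network can memorize the sample with norm $n^{1/2+o(1)}$. It never acquires the larger weights that weak features require.

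## 4 Discussion and limitations

On power-law data, weight decay and width play different roles. Weight decay determines how far into the input spectrum a neuron can reach. Width bounds the number of neurons that use this reach to fit noise. Learning weak features calls for small weight decay, and the error then grows with the width.

The results concern exponents and global minimizers. They make no claim about gradient descent, and early stopping may behave differently. They do not contradict the predictions of Girardin et al. (2026), whose activation and covariance differ from ours.

Four cases remain open: sharp upper bounds without clipping outside the stated range, sharp lower bounds for clipped interpolating networks, targets with $\omega\le0$, and minimizers with more than $n$ neurons, for which we prove only Result 4.

## A Estimates for networks of given width and norm

Let $\mathcal U=\{u:\sum_jj^au_j^2\le1\}$. The networks of width at most $q$ and norm at most $B$ form the class
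$$\mathcal N(q,B)=\Big\{\sum_{j\le q}\alpha_j\sigma(\langle u_j,z\rangle):u_j\in\mathcal U,\ \sum_j|\alpha_j|\le B\Big\}.$$
Write $[h]$ for $h$ clipped at $\pm\log n$.

Probabilistic statements about this class hold simultaneously for $q\le2n$, $1\le B\le n^{C_0}$ and $h\in\mathcal N(q,B)$, where $C_0$ is any fixed constant. To obtain this, we round $q$, $B$ and the norms of $h$ up to powers of two that are at least $n^{-C}$, and take a union bound.

We use Gaussian concentration and the inequalities of Bernstein, Chevet and Dudley (Ledoux and Talagrand, 1991). We also use the dual Sudakov inequality from the same book: for a seminorm $N$ and a standard Gaussian vector $Z$, the Euclidean unit ball is covered by $\exp(C(\mathbb EN(Z)/t)^2)$ balls of $N$-radius $t$.

**Lemma 1.** *On $2n$ independent inputs, w.o.p. and for $n^{-C}\le\tau\le n^C$, the class $\mathcal N(q,B)$ has a $\tau$-cover in the maximum norm of log-size at most*
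$$H(\tau)=(\log n)^{C}\min\{(B/\tau)^2,\ q^{1-1/a}(B/\tau)^{2/a}\}.$$

*Proof.* W.o.p., $\sum_{2^k\le j<2^{k+1}}z_{\mu j}^2\le2^k\log^2n$ for all $k,\mu$. Then $\sum_{j>m}x_{\mu j}^2\lesssim(m+1)^{1-a}$ for all $m\ge0$, and $|x_\mu|\le t_0:=C\log n$.

For $n^{-C}\le t\le t_0$, the vectors $(\langle w,x_\mu\rangle)_\mu$ with $|w|\le1$ have a $t$-cover of log-size $\lesssim t^{-2/a}$. To see this, take $m=\lceil t^{-2/a}\rceil$. The first $m$ coordinates of $w$ cost $\lesssim m$ by the volume bound. The others cost $\lesssim m^{1-a}/t^2$ by dual Sudakov.

We now apply Maurey's sampling at each scale, in the spirit of Makovoz (1996). Put $t_k=2^{-k}t_0$. Approximate each pre-activation in the $t_k$-cover, using $0$ for $k=0$, and telescope. Up to an error $\tau/2$, this writes $h$ as a sum of $O(\log n)$ layers. Layer $k$ combines, with coefficients $\alpha_j$, $q$ vectors of maximum norm at most $3t_k$, taken from a set of log-size $\lesssim t_k^{-2/a}$.

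There are two ways to approximate this layer to precision $\tau/(C\log n)$. We can round its $q$ coefficients. Alternatively, by Hoeffding's inequality, we can sample $\lesssim(Bt_k/\tau)^2$ of its terms, and none if $3Bt_k$ is below the precision. The cost of the layer is therefore
$$\lesssim\min\{q,(Bt_k/\tau)^2\}\,t_k^{-2/a}.$$
This is at most $q^{1-1/a}(B/\tau)^{2/a}$. It is also $\lesssim(B/\tau)^2$, because $a>1$. ∎

**Lemma 2.** *For $h\in\mathcal N(q,B)$ and $1\le m\le n$,*
$$|\langle\xi,h\rangle_n|\lesssim\sqrt{qm/n}\,\|h\|_n+\lambda_mB .$$
*The same holds with $[h]$ on both sides. Moreover $|\langle\xi,h\rangle_n|\lesssim B/\sqrt n$.*

*Proof.* Condition on the inputs. By Lemma 1, Dudley's bound and concentration, the supremum over $\|h\|_n\le s$ is
$$\lesssim n^{-1/2}\big((\sqrt q\,s)^{1-1/a}B^{1/a}+s\big)=(\sqrt{qm/n}\,s)^{1-1/a}(\lambda_mB)^{1/a}+s/\sqrt n .$$
The weighted arithmetic-geometric mean inequality gives the first claim. Clipping preserves covers, which gives the second. For the third, take $q=m=B=1$ and sum over neurons. ∎

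The next lemma uses Vapnik–Chervonenkis symmetrization. Its second inequality is of the type proved by Srebro et al. (2010).

**Lemma 3.** *For $h\in\mathcal N(q,B)$,*
$$\|[h]\|^2\lesssim\|[h]\|_n^2+q^{1-1/a}B^{2/a}/n,\qquad \|h\|^2\lesssim\|h\|_n^2+B^2/n .$$
*Both inequalities also hold with $\|\cdot\|$ and $\|\cdot\|_n$ exchanged.*

*Proof.* Let $\mathbb P_n$ be the empirical law and $L=4H(\tau)+\log^2n$. We claim that w.o.p., for all $h$,
$$\mathbb P(|h|>4\tau)\le16\,\mathbb P_n(|h|>\tau)+2L/n,\tag{3}$$
and that the same holds with $\mathbb P$ and $\mathbb P_n$ exchanged.

Suppose one of the two fails for some $h$, and draw a second sample of size $n$. By Chebyshev's or Markov's inequality, the following has conditional probability at least $1/2$: the count of $\{|h|>4\tau\}$ in one sample is at least $L$ plus eight times the count of $\{|h|>\tau\}$ in the other.

Let $\tilde h$ be the cover element of $h$ on the double sample. The set $\{|\tilde h|>2\tau\}$ then has $i$ points in one sample and at least $8i+L$ in the other. Under random swaps between the samples, Hoeffding's inequality bounds the probability of this by $2e^{-L/4}$ for each $\tilde h$. A union bound proves the claim.

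Multiply (3) by $\tau^2$ and sum over dyadic $\tau\in[1/n,\log n]$, using the second term in $H$. This gives the first inequality. For the second, sum up to $\tau=B\log^2n$ and use the first term in $H$. Larger values are negligible because $|h|\le B|x|$. The exchanged inequalities follow in the same way. ∎

**Lemma 4.** *For all $q$ and $B$, every $f\in\mathcal N(q,B)$ satisfies $\bar{\mathcal E}(f)\ge c\,(1+\min\{q,B^{1/\omega}\})^{-\kappa}$.*

*Proof.* It suffices to show that $\bar{\mathcal E}(f)\ge cK^{-\kappa}$ whenever $q\le K/2$ or $B\le c_1K^\omega$, for a small constant $c_1$.

Let $E=\operatorname{span}\{v_i:K<i\le2K\}$, and let $u_j'$ be the projection of $u_j$ on $E$. The support condition gives $|u_j'|\le K^{-a\theta/2}$. We first find a subspace $F\subset E$ of dimension at least $K/2$ along which $f$ is $2c_1K^{-\kappa/2}$-Lipschitz in $z$.

If $q\le K/2$, take $F$ orthogonal to all $u_j'$. Otherwise consider $S=\sum_j|\alpha_j|\,u_j'u_j'^\top/|u_j'|$ on $E$, whose trace is $A\le c_1K^{1-\gamma}$. Let $F$ be spanned by its eigenvectors with eigenvalue at most $2A/K$. For $e\in F$,
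$$|f(z+e)-f(z)|\le\sum_j|\alpha_j||\langle u_j',e\rangle|\le\sqrt{A\,e^\top Se}\le2c_1K^{-\kappa/2}|e| .$$

Let $z'$ be $z$ with its $F$-component resampled. The second Hermite component of $f_\star$ has matrix proportional to $Q=\sum_i(-1)^ii^{-\gamma}v_iv_i^\top$. Writing $P_F$ for orthogonal projection, we get
$$\mathbb E(f_\star(z)-f_\star(z'))^2\ge c\|Q-P_{F^\perp}QP_{F^\perp}\|_{\rm F}^2\ge c\|QP_F\|_{\rm F}^2\ge cK^{-\kappa}.$$

Put $X=(f-f_\star)(z)-(f-f_\star)(z')$. For small $c_1$, the Poincaré inequality applied to $f$ gives $\mathbb EX^2\ge cK^{-\kappa}$. Since $f-f_\star$ is $CK^{-\kappa/2}$-Lipschitz along $F$, we also have $\mathbb EX^4\le CK^{-2\kappa}$. By the Paley–Zygmund inequality, $|X|\ge cK^{-\kappa/2}$ with probability at least $c$. The same then holds for $|f-f_\star|$, with smaller constants. ∎

## B Fitting noise with few neurons and small weights

Bubeck et al. (2020) constructed networks with biases that approximately memorize with nearly optimal width and norm. We need a bias-free construction that controls every data point. We start from the gated linear function of their kernel construction, and choose a different gate.

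**Lemma 5.** *Fix $\varepsilon>0$ and an integer $m\in[n^\varepsilon,n]$. W.o.p. over the inputs, for every $t\in[-1,1]^n$ there is a random neuron $g_0\in\mathcal N(1,n^\varepsilon m^{a/2})$ such that, for all $\mu$,*
$$|g_0(x_\mu)|\le n^\varepsilon,\qquad \big|\sqrt{n/m}\;\mathbb Eg_0(x_\mu)-t_\mu\big|\le1/4 .$$

*Proof.* In this proof, $z_\mu$ denotes the first $m$ coordinates. W.o.p., $|z_\mu|^2/m\in[0.9,1.1]$ and $|\langle z_\mu,z_\nu\rangle|\le\sqrt m\log n$ for $\mu\ne\nu$. Choose an integer $d$ and an even $Q$, both large in terms of $\varepsilon$. Then choose a large odd $k$. Let $U\in\mathbb R^{d\times m}$ have independent $N(0,1/m)$ entries, and set
$$\Phi(s)=\operatorname{Re}(s_1+\mathrm is_2)^k/|s|^k\quad(s\in\mathbb R^d),\qquad \Phi_\mu=\Phi(Uz_\mu).$$
Then $|\Phi_\mu|\le1$, and $c_0=\mathbb E\Phi_\mu^2>0$ does not depend on $\mu$.

*The gates are almost independent.* The function $\Phi$ is orthogonal in Gaussian $L^2$ to all polynomials of degree below $k$. The projection of $z_\mu/|z_\mu|$ on the span of at most $Q$ other inputs has length $\varrho\le C\log n/\sqrt m$. By Mehler's formula, the conditional mean of $\Phi_\mu$ given their images under $U$ has $L^2$ norm at most $\varrho^k\le n^{-Q}$.

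Now expand a $Q$-th power, and separate the terms in which some index occurs only once. For $\zeta\in\mathbb R^n$ this gives
$$\mathbb E\Big(\sum_\nu\zeta_\nu\Phi_\nu\Big)^Q\le C|\zeta|^Q+n^{-Q}\|\zeta\|_1^Q\le C'|\zeta|^Q .$$
Put $e=(nm)^{-1/2}\sum_\nu t_\nu\Phi_\nu z_\nu$. The moment bound shows that $\langle e,z_\mu\rangle$ has $L^Q$ norm at most $C\log n$. Applied to each coordinate, with Minkowski's inequality, it shows that $|e|$ has $L^Q$ norm at most $C$. Also
$$\mathbb E\,\Phi_\mu\langle e,z_\mu\rangle=c_0t_\mu|z_\mu|^2/\sqrt{nm}+O(n^{1-Q}).\tag{4}$$
With $L=n^{\varepsilon/3}$, the following event $\mathcal A$ has probability at least $1-n^{-4}$:
$$\|U\|_{\rm op}\le2,\qquad |e|\le L,\qquad |\langle e,z_\mu\rangle|\le L,\qquad 1/L\le|Uz_\mu|\le\log n\quad\text{for all }\mu .$$

*Conversion to one neuron.* Let $\chi$ be smooth, even, compactly supported and equal to $1$ on $[-1,1]$. The function $F(s,s_0)=\Phi(s)\,s_0\,\chi(s_0/|s|)$ is even, positively homogeneous of degree one, and smooth away from the origin.

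Every smooth even function on a sphere is the cosine transform of a continuous even function (Schneider, 2014, §3.5). Hence $F=\mathbb E_\vartheta\,\varphi(\vartheta)\sigma(\langle\vartheta,\cdot\rangle)$ for a bounded $\varphi$, with $\vartheta$ uniform on the unit sphere of $\mathbb R^{d+1}$. Define
$$g_0=c_0^{-1}\mathbf 1_{\mathcal A}\,L^2\varphi(\vartheta)\,\sigma\big(\langle\vartheta,(Uz,\langle e,z\rangle/L^2)\rangle\big).$$
Its norm is at most $CL^2m^{a/2}$, and its values on the sample are at most $CL^2\log n$ in absolute value. On $\mathcal A$ the cutoff equals $1$ at every sample, so $\mathbb E_\vartheta\,g_0(x_\mu)=\Phi_\mu\langle e,z_\mu\rangle/c_0$. Discarding the complement of $\mathcal A$ changes (4) by $O(n^{-2}\log n)$, and the claim follows. ∎

**Lemma 6.**

1. *W.o.p., some network of width at most $p$ and norm $\preceq1/\lambda_{n/p}$ interpolates the labels. Hence $B(\hat f)\preceq1/\lambda_{n/p}$ for every $\lambda>0$.*
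2. *If $\ell>1/2$, some network $g$ of width at most $p/2$ satisfies*
$$D(g):=2\sqrt\Delta\langle\xi,g\rangle_n-2\|g\|_n^2-\lambda B(g)\succeq V .$$

*Proof.* (1) Take $\varepsilon$ small, $m=\lceil n^{1+4\varepsilon}/p\rceil$ and $J=\lceil n^{1+3\varepsilon}/m\rceil\le2pn^{-\varepsilon}$. Average $J$ independent copies of $\sqrt{n/m}\,g_0$. By Hoeffding's inequality, some realization is within $1/2$ of $t$ at every sample. Its norm is at most $n^\varepsilon/\lambda_m$.

We have $\max_\mu|y_\mu|\lesssim1$. Apply the construction $C\log n$ times to the rescaled residuals. This leaves residuals below $n^{-a}$, at total norm $\lesssim n^\varepsilon/\lambda_m$.

The matrix $(z_{\mu j})_{\mu\le n,\,j\le2n}$ has least singular value at least $c\sqrt n$ w.o.p. A linear function of norm $O(1)$ therefore removes the last residual, and it takes two neurons. The total width is at most $p$, and $\varepsilon$ is arbitrary.

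(2) Take $\delta>0$ small and set
$$m=\big\lfloor n^{-\delta}\min\{(n\lambda^2)^{-1/(a-1)},n\}\big\rfloor,\qquad J=\lfloor\min\{p/2,n/m\}\rfloor,\qquad V'=Jm/n .$$
Then $cn^{-\delta}V\le V'\le1$ and $\lambda/\lambda_m\le n^{-\delta(a-1)/2}$. Apply Lemma 5 with $t=\operatorname{sign}\xi$ and a small $\varepsilon<\delta(a-1)/2$. Let $g$ be $n^{-3\varepsilon}\sqrt{m/n}$ times the sum of $J$ independent copies of $g_0$. Averaging over these copies, w.o.p.,
$$\mathbb E\langle\xi,g\rangle_n\ge\tfrac12n^{-3\varepsilon}V',\qquad \mathbb E\|g\|_n^2\le n^{-6\varepsilon}(2V'^2+n^{2\varepsilon}V'),\qquad \lambda B(g)\le n^{-2\varepsilon}V'\lambda/\lambda_m .$$
So some realization has $D(g)\ge cn^{-3\varepsilon-\delta}V$. ∎

## C Fitted noise is visible in the test error

The next lemma limits cancellation between ReLU neurons, with no separation assumption and no dependence on the dimension. Its first step uses the rank argument behind the Schur product inequality of Vybíral (2020).

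**Lemma 7.** *Let $h=\sum_{j\le q}A_j\sigma(\langle e_j,z\rangle)$ with unit vectors $e_j$. Let $\phi$ be even and $C^2$, with $|\phi|\le1$ and $\|\nabla^2\phi\|_{\rm op}\le1$ on the unit ball. For every $N\ge2q$,*
$$\Big|\sum_jA_j\phi(e_j)\Big|\le C\log^2N\,\Big(\sqrt q\,\|h\|+N^{-1}\sum_j|A_j|\Big).$$

*Proof.* Work in the span of the $e_j$, and let $Z,Z'$ be independent standard Gaussian vectors there. Let $\nu=\frac12\sum_jA_j(\delta_{e_j}+\delta_{-e_j})$, a signed measure on $\mathcal S=\{\pm e_j\}$. Its total variation $|\nu|$ is at most $\sum_j|A_j|$.

The moments $\nu_k=\int v^{\otimes k}d\nu(v)$ vanish for odd $k$. For even $k$, the squared normalized Hermite coefficient of $\sigma$ is at least $c(1+k)^{-5/2}$. Therefore
$$\|h\|^2\ge c\sum_k(1+k)^{-5/2}|\nu_k|^2.\tag{5}$$

*Step 1: the smoothed measure is small.* For $0<r\le1$, let $\psi_v$ be the square root of the density of $N(v,r^2I)$. The operator $\mathsf M=\int\psi_v\otimes\psi_v\,d\nu(v)$ on $L^2$ has rank at most $2q$.

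With $t=1/(2r^2)$ we have $\langle\psi_v,\psi_{v'}\rangle^2=e^{-t+t\langle v,v'\rangle}$. Stirling's formula gives $e^{-t}t^k/k!\le Ct^2(1+k)^{-5/2}$. By (5),
$$\|\mathsf M\|_{\rm HS}^2=\sum_ke^{-t}\frac{t^k}{k!}|\nu_k|^2\le Cr^{-4}\|h\|^2 .$$
The trace norm of $\mathsf M$ is at most $\sqrt{2q}\,\|\mathsf M\|_{\rm HS}$. So for every bounded $F$, viewed as a multiplication operator,
$$\Big|\int\mathbb EF(v+rZ)\,d\nu(v)\Big|=|\operatorname{Tr}(\mathsf MF)|\le Cr^{-2}\sqrt q\,\|h\|\,\|F\|_\infty.\tag{6}$$

*Step 2: an extension of $\phi$.* For a point $s$, let $v'$ be a nearest point of $\mathcal S$, and set $\tilde\phi(s)=\phi(v')+\langle\nabla\phi(v'),s-v'\rangle$.

Let $\Lambda(Z)$ be the maximum of $|\langle Z,e\rangle|$ over the unit vectors $e$ in the directions $v'-v$ and $\nabla\phi(v')-\nabla\phi(v)$, for $v,v'\in\mathcal S$. There are at most $2N^2$ such directions. Hence $\mathbb E(\Lambda^2-C\log N)_+\le1/N$.

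Take $s=v+rZ$ with $v\in\mathcal S$. The inequality $|s-v'|\le|s-v|$ gives $|v-v'|\le2r\Lambda(Z)$. Moreover,
$$\tilde\phi(s)-\phi(v)-r\langle\nabla\phi(v),Z\rangle=\big[\phi(v')+\langle\nabla\phi(v'),v-v'\rangle-\phi(v)\big]+r\langle\nabla\phi(v')-\nabla\phi(v),Z\rangle .$$
Each term on the right is at most $2r^2\Lambda^2$ in absolute value. Thus
$$|\tilde\phi(v+rZ)-\phi(v)-r\langle\nabla\phi(v),Z\rangle|\le4r^2\Lambda(Z)^2.\tag{7}$$

*Step 3: summing over scales.* Let $I(r)=\int\mathbb E\tilde\phi(v+rZ)\,d\nu(v)$ and $F_r(s)=\tilde\phi(s)-\mathbb E\tilde\phi(s+\sqrt3\,rZ')$. Then
$$I(r)-I(2r)=\int\mathbb EF_r(v+rZ)\,d\nu(v).$$
The affine terms in (7) cancel, so $|F_r(v+rZ)|\le Cr^2(\Lambda(Z)^2+\log N)$. Truncate $F_r$ at $C'r^2\log N$ and apply (6). The powers of $r$ cancel, leaving
$$|I(r)-I(2r)|\le C\log N\,\sqrt q\,\|h\|+C|\nu|/N .$$

Since $\phi$ is even, $|\nabla\phi(v)|\le1$ and $2\nabla\phi(v)=\nabla\phi(v)-\nabla\phi(-v)$. So (7) gives $|\tilde\phi(v+Z)|\le1+\Lambda+4\Lambda^2$, and $|I(1)|$ obeys the same bound as the increments.

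Finally, (7) gives $|I(r)-\int\phi\,d\nu|\le Cr^2\log N\,|\nu|$. Sum over $r=2^{-1},\dots,2^{-\lceil\log_2N\rceil}$, and note that $\int\phi\,d\nu=\sum_jA_j\phi(e_j)$. ∎

We can now make both terms of Lemma 2 polynomially smaller, at the price of a term involving the population norm.

**Proposition 8.** *Let $T\ge2$ and $1\le m\le nT^{-4a}$ be deterministic. For $q\ge T$ and $h\in\mathcal N(q,B)$,*
$$\langle\xi,h\rangle_n\lesssim T^{5a}\sqrt{qm/n}\,\|h\|+T^{-1/2}\sqrt{qm/n}\,\|h\|_n+T^{-(a-1)/2}\lambda_mB .$$

*Proof.* Set
$$M=\lceil Tm\rceil,\qquad m_0=\lfloor m/T\rfloor,\qquad r=(m_0+1)^{-a/2},\qquad \eta=T^{-4a}.$$
Then $M/n\le\sqrt\eta$. Let $P$ be the projection on the first $M$ coordinates.

Let $\zeta$ have a smooth even density supported in $[-1,1]$. Put $\sigma_t(s)=\mathbb E\sigma(s+t\zeta)$ and $\beta_t=\sigma_t-\sigma$. The function $\beta_t(s)$ is bounded by $t$, vanishes for $|s|>t$, and is 1-Lipschitz in each of $s$ and $t$. Split each neuron into a tail, a smooth part and a kink:
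$$\sigma(\langle u,z\rangle)=\big[\sigma(\langle u,z\rangle)-\sigma(\langle Pu,z\rangle)\big]+\sigma_{\eta|u|}(\langle Pu,z\rangle)-\beta_{\eta|u|}(\langle Pu,z\rangle).$$

We use one elementary bound twice. Suppose a family of functions $F$ has $O(M)$ bounded parameters and is $n^C$-Lipschitz in them on the sample, w.o.p. Suppose also that $\mathbb E|F|^k\le\varsigma^2\,k!\,s^k$ for $k\ge2$. Then
$$\sup_F|\langle\xi,F\rangle_n|\lesssim s\big(\varsigma\sqrt{M/n}+M/n\big)+n^{-C'}\tag{8}$$
for any fixed $C'$. To prove it, condition on the $|\xi_\mu|$, which are at most $\log n$ w.o.p. The summands are independent and symmetric. Apply Bernstein's inequality on a net of log-size $O(M\log n)$.

*Tail.* By Chevet's inequality and concentration, $\|\langle u-Pu,z\rangle\|_n\lesssim M^{-a/2}$ uniformly on $\mathcal U$. Lemma 2 with $q=B=2$ then bounds the noise correlation of the bracket by $\lesssim\lambda_M\le T^{-(a-1)/2}\lambda_m$.

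*Smooth part.* The function
$$\phi(v)=\big\langle\xi,\ \sigma_\eta(\langle Pv,z\rangle)-\tfrac12\langle Pv,z\rangle\big\rangle_n$$
is even, and $|\sigma_\eta''|\le C/\eta$. Applying (8) to its values and its second directional derivatives gives $|\phi|+\|\nabla^2\phi\|_{\rm op}\lesssim\eta^{-1}\sqrt{M/n}$ on the unit ball.

By homogeneity, the smooth parts of $h$ have total noise correlation
$$\sum_j\alpha_j|u_j|\,\phi(u_j/|u_j|)+\langle\xi,\langle P\bar u,z\rangle\rangle_n,\qquad \bar u=\tfrac12\sum_j\alpha_ju_j .$$
The vector $\bar u$ is the first Hermite coefficient of $h$, so the last term is $\lesssim\sqrt{M/n}\,\|h\|$. By Lemma 7, with $N$ a large power of $n$, the whole expression is $\lesssim T^{5a}\sqrt{qm/n}\,\|h\|+n^{-C'}$.

*Kink.* Every $u\in\mathcal U$ is within $r$ of the unit ball of $\mathbb R^{m_0}$. If $|u|\le4r$, set $u^\circ=0$. Otherwise choose $u^\circ$ in a fixed $r$-net of that ball, with $|u-u^\circ|\le2r$. Let
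$$F_u=\beta_{\eta|u|}(\langle Pu,z\rangle)-\beta_{\eta|u^\circ|}(\langle u^\circ,z\rangle).$$

In the first case, $|F_u|\le4\eta r$. In the second case, $|F_u|\le|\langle Pu-u^\circ,z\rangle|+2\eta r$. Also $|Pu|\ge|u|/2$ in that case, so $F_u$ vanishes outside an event of probability $C\eta$. In both cases, $\mathbb E|F_u|^k\le\sqrt\eta\,k!\,(Cr)^k$. By (8), with parameters $(Pu,|u|,u^\circ)$,
$$\sup_u|\langle\xi,F_u\rangle_n|\lesssim r\,\eta^{1/4}\sqrt{M/n}\lesssim T^{-(a-1)/2}\lambda_m .$$

*Conclusion.* Let $h^\circ=-\sum_j\alpha_j^\circ\beta_{\eta|u_j^\circ|}(\langle u_j^\circ,z\rangle)$, where $\alpha_j^\circ$ is $\alpha_j$ rounded to a polynomially fine grid. If $m_0=0$, then $h^\circ=0$. In all cases the set of possible $h^\circ$ has log-size $\lesssim qm/T$.

The three estimates show that w.o.p., whenever $\|h\|\le s$,
$$\langle\xi,h-h^\circ\rangle_n\le W:=(\log n)^C\big(T^{5a}\sqrt{qm/n}\,s+T^{-(a-1)/2}\lambda_mB\big).$$
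W.o.p. over the inputs, this event has conditional probability at least $3/4$. Fix such inputs.

Consider the supremum of $\langle\xi,h\rangle_n$ over networks with a given $h^\circ$, with $\|h\|\le s$ and $\|h\|_n\le s'$. We have $\langle\xi,h^\circ\rangle_n\le0$ with probability at least $1/2$. So the supremum is at most $W$ with probability at least $1/4$. It is also $s'/\sqrt n$-Lipschitz in $\xi$.

By Gaussian concentration and a union bound over $h^\circ$, all these suprema are w.o.p. at most $W+(\log n)^Cs'\sqrt{qm/(Tn)}$. Here we used $qm/T\ge1$. Dyadic rounding of $q,B,s,s'$ completes the proof. ∎

## D Derivation of the scaling laws

### D.1 The basic inequality

If $\ell\le1/2$, let $\bar\lambda=\lambda$. If $\ell>1/2$, let
$$m=\min\{(n\lambda^2)^{-1/(a-1)},\,n/p\},\qquad \bar\lambda=\lambda_m\ge\lambda,$$
so that $V=pm/n$. We have $\bar\lambda=\lambda$ unless $V=1$. From now on, define $b$ with $\bar\lambda$ in place of $\lambda$. This does not change the order of $R$, and $b\le n^{-c}$.

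Let $K=\lceil\min\{p/4,\bar\lambda^{-1/(\kappa+\omega)}\}\rceil$, so that $K^{-\kappa}$ is within a constant factor of $b$. Let $f_K$ be the sum of the first $K$ terms of $f_\star$. Then $1\le B(f_K)\le CK^\omega$, and hence $\bar\lambda B(f_K)\le Cb$.

The remainder $f_\star-f_K$ is $CK^{-\kappa/2}$-Lipschitz in $z$, and its mean is at most $K^{-\gamma}$ in absolute value. Therefore
$$\|f_\star-f_K\|^2+\|f_\star-f_K\|_n^2\lesssim b .\tag{9}$$

Put
$$h=\hat f-f_K,\qquad B=B(\hat f)+B(f_K),\qquad G=\langle\xi,h\rangle_n .$$
Then $h\in\mathcal N(2p,B)$, and $B\le n^{C_0}$ by Lemma 6.

Compare $\hat f$ with $f_K+g$, for any $g$ of width at most $p/2$. Expand the squares, and bound the cross terms with $f_\star-f_K$ by Young's inequality and (9). This gives
$$\tfrac12\|h\|_n^2+\lambda B+D(g)\le2\sqrt\Delta\,G+(\log n)^Cb .\tag{10}$$
We take $g=0$ unless stated otherwise.

### D.2 Upper bounds

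We first show that
$$\|h\|_n^2+\bar\lambda B\preceq R.\tag{11}$$

- Suppose $\sqrt n\lambda\ge e^{\sqrt{\log n}}$, which includes $\ell<1/2$, and read $R$ as $b$. Lemma 2 gives $G\lesssim B/\sqrt n$, and (10) absorbs this term.
- Suppose $\ell>1/2$ and $V<1$. Apply Lemma 2 with $m(\log n)^C$ in place of $m$. For large $C$, it gives $2\sqrt\Delta\,G\le\lambda B/2+(\log n)^{C'}\sqrt V\|h\|_n$. Insert this in (10).
- Suppose $V=1$. Then (10) and Cauchy–Schwarz give $\|h\|_n\lesssim1$, and Lemma 6 gives $\bar\lambda B\preceq1$.

Lemma 3, (9) and (11) now give $\mathcal E\preceq R+R^2/(n\lambda^2)$. This proves the upper bound in Result 1(3).

If $\ell>1/2$, then (2) and (11) give
$$p^{1-1/a}B^{2/a}/n\preceq R^{2/a}V^{1-1/a}\le R^{1+1/a}.\tag{12}$$
By Lemma 3, $\bar{\mathcal E}\preceq R$ in this case too.

### D.3 Lower bounds for $\ell\ne1/2$

Lemma 4 implies that, for $T\ge1$,
$$\bar\lambda B\le Tb\quad\Longrightarrow\quad\bar{\mathcal E}\ge c\,T^{-\kappa/\omega}\,b.\tag{13}$$
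Indeed, this is immediate if $b\le2p^{-\kappa}$. Otherwise $B\le2T\bar\lambda^{-\omega/(\kappa+\omega)}$, and the norm bound in Lemma 4 applies.

If $V\preceq b$, then (11) and (13) give $\mathcal E\ge\bar{\mathcal E}\succeq R$.

The remaining case is $V\ge n^cb$. By (9), it suffices to bound the norms of $h$ from below. Using the network $g$ of Lemma 6 in (10), we get
$$2\sqrt\Delta\,G-\tfrac12\|h\|_n^2\succeq V.\tag{14}$$
Apply Proposition 8 with $q=2p$ and $T=n^\varepsilon$. This is allowed for small $\varepsilon$, because $m\le n/p$ and $\rho>0$. With (11), it gives
$$V\preceq T^{5a}\sqrt V\,\|h\|+\big(T^{-1/2}+T^{-(a-1)/2}\big)V .$$
Hence $\|h\|^2\succeq T^{-10a}V$. Since $\varepsilon$ is arbitrary, $\mathcal E\succeq V$. This completes parts 1 and 3 of Result 1.

Suppose in addition that $V\le n^{-c}$. The concave function $s\mapsto2\sqrt\Delta\,\xi_\mu s-s^2/2$ has its maximum in $[-\log n,\log n]$ for all $\mu$, w.o.p. So (14) remains true with $[h]$ in place of $h$.

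Lemma 2, with $n^\varepsilon m$ in place of $m$ and $\varepsilon$ arbitrary, now gives $\|[h]\|_n^2\succeq V$. By (12), the error term in Lemma 3 is $\preceq V^{1+1/a}$, which is polynomially smaller than $V$. Therefore $\|[h]\|^2\succeq V$ and $\bar{\mathcal E}\succeq V$. This proves part 2.

### D.4 The line $\ell=1/2$

On this line we need to bound the number of neurons in use. We adapt the principle that the active rank of the lasso measures its degrees of freedom (Zou et al., 2007). Let $d_0$ be the dimension spanned by the vectors of sample values of the nonzero neurons of $\hat f$.

**Lemma 9.** *W.o.p., $d_0\le C\big(n|G|+n\|h\|_n^2+\log^2n\big)$.*

*Proof.* Condition on the inputs, and write $\mathbf f\in\mathbb R^n$ for the sample values of $f$. Define
$$\Psi(Y)=\max_f\Big\{\langle Y,\mathbf f\rangle-\tfrac12|\mathbf f|^2-\tfrac{n\lambda}2B(f)\Big\},$$
where $f$ ranges over networks of width $p$. This function is finite and convex. By Alexandrov's theorem it is twice differentiable almost everywhere. At such a label vector $Y$, every minimizer of (1) has $\hat{\mathbf f}=\nabla\Psi(Y)$.

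Let $\Pi$ be the projection on the span defining $d_0$. For small $s\in\mathbb R^n$, change the nonzero output weights linearly in $s$, so that $\hat{\mathbf f}$ changes by $\Pi s$. The penalty is locally linear in these weights, and the first-order terms cancel by optimality. Hence
$$\Psi(Y+s)\ge\Psi(Y)+\langle s,\hat{\mathbf f}\rangle+\tfrac12|\Pi s|^2 .$$
It follows that $\det(I+\nabla^2\Psi)\ge2^{d_0}$.

The map $S(\xi)=\xi+\mathbf h/\sqrt\Delta$ is the gradient of a strongly convex function, with $\nabla S=I+\nabla^2\Psi$. For such maps the area formula gives $\int\varphi(S)\det\nabla S\le\int\varphi$ for all $\varphi\ge0$ (McCann, 1997, §4). Taking $\varphi$ to be the Gaussian density, we obtain
$$\mathbb E\Big[\det(I+\nabla^2\Psi)\,\exp\Big(-\frac{nG}{\sqrt\Delta}-\frac{n\|h\|_n^2}{2\Delta}\Big)\Big]\le1 .$$
Markov's inequality finishes the proof. ∎

Fix a small $\delta>0$. If $G\le n^\delta b$, then (10) and (13) give $\mathcal E\ge cn^{-\delta\kappa/\omega}b$.

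Suppose instead that $G>n^\delta b$. Then (10) gives $\|h\|_n^2+\lambda B\le CG$. Hence $G\le C$ by Cauchy–Schwarz, and $B\preceq\sqrt n\,G$. There are two cases.

*Case $G\le n^{-\delta}$.* Lemma 9 gives $d_0\lesssim nG$. Also $K\le Cnb$, because $K^{2\gamma}\le n$. By Carathéodory's theorem, $h$ agrees on the sample with an element of $\mathcal N(q,B)$ for some $q\lesssim nG$.

Apply Lemma 2 to this element with $m=n^\varepsilon$. The term $\lambda_mB$ is polynomially smaller than $G$, so $\|h\|_n^2\succeq G$. Since $B^2/n\preceq G^2\le n^{-\delta}G$, Lemma 3 applied to $h$ gives $\|h\|^2\succeq G>n^\delta b$.

*Case $G>n^{-\delta}$.* Apply Proposition 8 with $q=2n$, $m=1$ and $T=n^{4a\delta/(a-1)}$. Its last two terms are $\preceq n^{-2\delta}$. Therefore $\|h\|^2\ge n^{-C\delta}$, which is polynomially larger than $b$ for small $\delta$.

In both cases (9) gives $\mathcal E\ge b$. Since $\delta$ is arbitrary, $\mathcal E\succeq b$. This completes the proof of Result 1. ∎

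### D.5 Derivation of Results 2–4

*Result 2.* Write $k_\infty=1/(2\gamma+a\theta)$, and let $k_1$ be the middle expression in $k(\rho)$. Then
$$k(\rho)=\min\{\rho,\max\{k_1,k_\infty\}\}.$$
Put $k=\ell/(\kappa+\omega)$. We have $\ell\le1/2$ exactly when $k\le k_\infty$. The quantity $b$ of Result 1 has exponent $-\kappa\min\{\rho,k\}$. For $k>k_\infty$, the exponent of $V$ is
$$\min\Big\{0,\ \rho-1+\frac{(2\gamma+a\theta)k-1}{a-1}\Big\}.$$
This expression is nondecreasing in $k$ and equals $-\kappa k_1$ at $k=k_1$.

For part 1, it suffices to consider subsequences along which $\ell$ exists in $[-\infty,\infty]$. If $\ell\le0$, comparison with $f=0$ gives $B(\hat f)\preceq1$, so $\mathcal E\succeq1$ by Lemma 4. If $0<k\le\max\{k_1,k_\infty\}$, use $\mathcal E\succeq b$. For larger $k$, use $\mathcal E\succeq p^{-\kappa}+V$.

For part 2, the first case of D.2 applies if $k\le k_\infty$. If $k_\infty<k\le k(\rho)$, then $k\le\min\{\rho,k_1\}$, and so $R\asymp n^{-\kappa k}$. The condition $R\preceq n\lambda^2$ reads $k(1+a\theta)\le1$. It holds for all $k\le\rho_\star$ when $\kappa\ge(a-1)\theta$. ∎

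*Result 3.* Let $K$ be even. We vary only the $K/2$ features with even index in $(K,2K]$. Each other $v_i$ is the coordinate vector with index $2\lceil i^\theta\rceil$.

The varying features span a subspace of the odd coordinates in $[(2K)^\theta,4(2K)^\theta]$. There are at least $(2K)^\theta$ such coordinates, and all these choices are admissible. By the packing bound for Grassmannians (Pajor, 1998), there are $\exp(cK^{1+\theta})$ subspaces of dimension $K/2$ whose projections satisfy $\|P-P'\|_{\rm F}^2\ge cK$ pairwise.

The difference $g$ of two of the resulting targets has mean zero and is $CK^{-\kappa/2}$-Lipschitz. Its second Hermite component gives
$$\|g\|\ge cK^{-\gamma}\|(I-P')P\|_{\rm F}\ge cK^{-\kappa/2}.$$
By Paley–Zygmund, the targets are $cK^{-\kappa/2}$-separated in the metric $(\mathbb E\min\{1,g^2\})^{1/2}$. The laws of the corresponding samples have Kullback–Leibler divergence $n\|g\|^2/(2\Delta)\le CnK^{-\kappa}$. Take $K$ close to $C_1n^{\rho_\star}$ with $C_1$ large, and apply Fano's inequality. ∎

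*Result 4.* Lemma 6 provides an interpolating network of width at most $n$ and norm $\preceq\sqrt n$. Hence $B(\hat f)\preceq\sqrt n$ for all $p\ge n$ and $\lambda>0$. Lemma 4 gives the stated bound. Finally, $2\omega>2\gamma+\theta$ is equivalent to $(a-1)\theta>2\kappa$. ∎
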